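\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\toP}{\overset{\mathrm{P}}{\longrightarrow}}
\newcommand{\cond}[2]{\textbf{#1}$_{#2}$}
\newcommand{\old}[2]{\textbf{#1}$_{#2}^{*}$}

\begin{document}

\title{On the Whittle estimator in continuous-time nonlinear regression with L\'evy-driven noise:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
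A short proof is given of the theorems of Ivanov, Leonenko and Orlovskyi on consistency and asymptotic normality of the Whittle estimator computed from nonlinear regression residuals. The only limit theorem it relies on is the central limit theorem for independent identically distributed variables. Several of the original conditions are removed.
\end{abstract}

\section{Introduction}

When a stationary noise is observed together with an unknown signal, its spectral density has to be fitted in two steps. The signal is estimated by least squares, and the contrast of Whittle~\cite{Wh} is then built from the periodogram of the residuals. One expects the first step to have no effect on the limit distribution obtained in the second.

For linear time series the Whittle estimator was studied by Hannan~\cite{Han} and by Giraitis and Surgailis~\cite{GS}. Koul and Surgailis~\cite{KS} treated linear regression with long memory errors, and Ivanov and Prykhod'ko~\cite{IP} continuous-time nonlinear regression with Gaussian errors.

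Ivanov, Leonenko and Orlovskyi~\cite{ILO} proved consistency and asymptotic normality for L\'evy-driven linear noise. Their law of large numbers rests on multidimensional Fej\'er kernels. They remove the fitted signal by approximating a weight first by entire functions of exponential type and then by Levitan polynomials. A bound for the bias of the periodogram and a central limit theorem (CLT) for quadratic functionals (Avram et al.~\cite{ALS}, or Bai et al.~\cite{BGT}) are taken from the literature.

The present paper proves both theorems without any of these tools. The starting point is that the conditions of~\cite{ILO} put the weight in the gradient of the contrast into the Sobolev space $H^1$. The integrated periodogram is therefore the quadratic form of a convolution with an \emph{integrable} kernel. This has three consequences.
\begin{itemize}
\item The form is the time integral of a product of two moving averages, up to a boundary term. One first-moment estimate disposes of this term and of the bias together (Lemma~\ref{l:clt}).
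\item The uniform law of large numbers follows from the resulting CLT by positivity of the periodogram, with no further variance calculation (Lemma~\ref{l:lln}).
\item The convolution is bounded in $L_2$, so a finite net in the space of the regression parameter suffices to remove the fitted signal (Lemma~\ref{l:res}).
\end{itemize}

Several devices come from earlier work. The passage from a quadratic form to a product of moving averages goes back to~\cite{GS}. For L\'evy-driven processes it was carried out in~\cite{BGT} and by Nielsen and Pedersen~\cite{NP}, who allow more general kernels. Lemma~\ref{l:prod} is a version of the truncation argument used there, with the blocks of Bernstein~\cite{Ber} in place of the CLT for $m$-dependent sequences. Sobolev classes of weights were used in discrete time by Bardet et al.~\cite{BDL}. The time-domain estimate of the effect of a \emph{nonrandom} small trend appears in Heyde and Dai~\cite{HD} and in Ginovyan and Sahakyan~\cite{GSa}. The compactness argument in Lemma~\ref{l:lln} is of the kind used by Jennrich~\cite{Jen}. The final deductions of the theorems from the lemmas are the classical ones, as in~\cite{Han,ILO}.

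The conditions below are derived from those of~\cite{ILO} in Appendix~\ref{a:cond}. In particular, four moments of the L\'evy process are enough, and neither time derivatives nor second derivatives of the regression function are needed. One point has to be made precise: the spectral densities must be distinguishable on the set where the weight of the contrast is positive. The proof in~\cite{ILO} uses its identifiability condition in this sense, and Appendix~\ref{a:id} shows that both theorems can fail otherwise.

\section{Setting}

The observations are
\[
 X(t)=g(t,\alpha_0)+\varepsilon(t),\quad t\in[0,T],
\]
where $\alpha_0$ lies in an open set $\mathcal A\subset\R^q$ with closure $\mathcal A^c$, and $g$ is measurable on $[0,\infty)\times\mathcal A^c$ and locally square integrable in $t$.

Integrals without limits are over $\R$. We write $\|\cdot\|_p$ for the norm in $L_p=L_p(\R)$, $\langle\cdot,\cdot\rangle$ for the inner product in $L_2$, and $\|\cdot\|_T$, $\langle\cdot,\cdot\rangle_T$ for those of $L_2[0,T]$. Limits are taken as $T\to\infty$ unless stated otherwise, and $\Rightarrow$ is convergence in distribution.

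Let $L$ be a two-sided L\'evy process with $\E L(1)=0$ and $0<\E L^4(1)<\infty$. Let $d_2>0$ and $d_4\ge0$ be the second and fourth cumulants of $L(1)$, and $\gamma_2=d_4/d_2^2$. For real $b,c\in L_2$ put
\[
 L[b]=\int b(s)\,dL(s),\qquad \varepsilon_b(t)=L[b(t-\cdot)],\qquad (b\star c)(t)=\int b(t+s)c(s)\,ds .
\]
Then $\E L[b]L[c]=d_2\langle b,c\rangle$. The processes $\varepsilon_b$ are jointly strictly stationary and mean square continuous, and we take their measurable versions.

We use the standard fourth moment formula (see, e.g., \cite[Lemma~4.1]{NP}): for $b_1,\dots,b_4\in L_2\cap L_4$,
\begin{equation}\label{e:four}
 \Cov\bigl(L[b_1]L[b_2],L[b_3]L[b_4]\bigr)
 =d_2^2\bigl(\langle b_1,b_3\rangle\langle b_2,b_4\rangle+\langle b_1,b_4\rangle\langle b_2,b_3\rangle\bigr)+d_4\int b_1b_2b_3b_4\,ds .
\end{equation}
It gives $\E(L[b]L[c])^2\le(3d_2^2\|c\|_2^2+d_4\|c\|_\infty^2)\|b\|_2^2$. Hence, if $b_2,b_4\in L_2$ are bounded, \eqref{e:four} extends by continuity to all $b_1,b_3\in L_2$.

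\smallskip
\cond{A}{1}. $\varepsilon=\varepsilon_{\hat a}$, with $L$ as above and $\hat a\in L_1\cap L_2$.
\smallskip

The noise then has the integrable covariance function $B=d_2\,\hat a\star\hat a$ and the bounded spectral density
\[
 f(\lambda)=\frac{d_2}{2\pi}|a(\lambda)|^2,\qquad a(\lambda)=\int e^{-\ii\lambda t}\hat a(t)\,dt .
\]

\cond{A}{2}. $f=f(\cdot,\theta_0)$, where $\theta_0$ lies in a bounded open set $\Theta\subset\R^m$, and the functions $f(\cdot,\theta)$, $\theta\in\Theta^c$, are positive, even and measurable.
\smallskip

Let $\widehat\alpha_T\in\mathcal A^c$ be the least squares estimator, that is, a random vector minimizing $\|X-g(\cdot,\alpha)\|_T$. Any other estimator satisfying the conditions below would serve equally well. The residual equals $\varepsilon+r_T$, where $r_T=g(\cdot,\alpha_0)-g(\cdot,\widehat\alpha_T)$. Define the periodogram of $x\in L_2[0,T]$ and the residual periodogram by
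\[
 I_T^x(\lambda)=\frac1{2\pi T}\Bigl|\int_0^Te^{-\ii\lambda t}x(t)\,dt\Bigr|^2,\qquad I_T=I_T^{\varepsilon+r_T}.
\]
Fix an even bounded measurable weight $w\ge0$ and set
\[
 \ell(\lambda,\theta)=w(\lambda)\log f(\lambda,\theta),\qquad \psi(\lambda,\theta)=\frac{w(\lambda)}{f(\lambda,\theta)} .
\]

\begin{definition}
A minimum contrast (Whittle) estimator is a random vector $\widehat\theta_T$ that minimizes over $\Theta^c$ the function
\[
 U_T(\theta)=\int\bigl(\ell(\lambda,\theta)+I_T(\lambda)\psi(\lambda,\theta)\bigr)\,d\lambda .
\]
\end{definition}

\section{Consistency of the Whittle estimator}

Three conditions are needed.

\smallskip
\cond{C}{1}. $T^{-1/2}\|r_T\|_T\toP0$.

\cond{C}{2}. For each $\theta\in\Theta^c\setminus\{\theta_0\}$ the set $\{\lambda: w(\lambda)>0,\ f(\lambda,\theta)\ne f(\lambda,\theta_0)\}$ has positive Lebesgue measure.

\cond{C}{3}. The functions $\ell$ and $\psi$ are continuous in $\theta\in\Theta^c$ for almost all $\lambda$, $\sup_\theta|\ell(\cdot,\theta)|\in L_1$, and $\psi$ is bounded.

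\begin{theorem}\label{t:cons}
If \cond{A}{1}, \cond{A}{2} and \cond{C}{1}--\cond{C}{3} hold, then $\widehat\theta_T\toP\theta_0$.
\end{theorem}

We first prove three lemmas, which serve both theorems of the paper.

\begin{lemma}\label{l:prod}
Let $b,c\in L_1\cap L_2$, with $c$ bounded. The process $\xi_{b,c}=\varepsilon_b\varepsilon_c-d_2\langle b,c\rangle$ has the integrable covariance function
\begin{equation}\label{e:Gamma}
 \Gamma=d_2^2\,(b\star b)(c\star c)+d_2^2\,(b\star c)(c\star b)+d_4\,(bc)\star(bc),
\end{equation}
and $Z_T=T^{-1/2}\int_0^T\xi_{b,c}(t)\,dt\Rightarrow N(0,\sigma^2)$, where $\sigma^2=\int\Gamma(t)\,dt$.
\end{lemma}

\begin{proof}
Formula \eqref{e:Gamma} is a case of \eqref{e:four}. Put $\|b\|_*=\|b\|_1+\|b\|_2$ and $C^2=2d_2^2+d_4$. The Cauchy--Schwarz inequality and Young's inequality $\|x\star y\|_p\le\|x\|_1\|y\|_p$ give $\|\Gamma\|_1\le C^2\|b\|_*^2\|c\|_*^2$. Hence $\E Z_T^2=\int(1-|t|/T)_+\Gamma(t)\,dt\to\sigma^2$, and for any set $S$ of finite measure $|S|$
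\begin{equation}\label{e:var}
 \Bigl\|\int_S\xi_{b,c}(t)\,dt\Bigr\|_{L_2(\Omega)}\le C|S|^{1/2}\|b\|_*\|c\|_* .
\end{equation}

For $n\ge3$ let $b_n=b\,\ind_{[-n,n]}$, $c_n=c\,\ind_{[-n,n]}$, and
\[
 Y_j=\int_{(j-1)n^2+n}^{jn^2-n}\xi_{b_n,c_n}(t)\,dt,\qquad Z_{T,n}=T^{-1/2}\sum_{1\le j\le T/n^2}Y_j .
\]
The variable $Y_j$ depends only on the increments of $L$ on $[(j-1)n^2,jn^2]$. So the $Y_j$ are independent, identically distributed and centred, and $Z_{T,n}\Rightarrow N(0,\sigma_n^2)$ with $\sigma_n^2=\lim_T\E Z_{T,n}^2$.

The part of $[0,T]$ left out of $Z_{T,n}$ has measure at most $2T/n+n^2$, and $\xi_{b,c}-\xi_{b_n,c_n}=\xi_{b-b_n,c}+\xi_{b_n,c-c_n}$. By \eqref{e:var},
\[
 \limsup_T\|Z_T-Z_{T,n}\|_{L_2(\Omega)}\le C\Bigl(\|b-b_n\|_*\|c\|_*+\|b\|_*\|c-c_n\|_*+\sqrt{2/n}\,\|b\|_*\|c\|_*\Bigr)=:\delta_n .
\]
Consequently $|\sigma-\sigma_n|\le\delta_n$ and $\limsup_T|\E e^{\ii zZ_T}-e^{-z^2\sigma_n^2/2}|\le|z|\delta_n$ for real $z$. Since $\delta_n\to0$ as $n\to\infty$, the lemma follows.
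\end{proof}

Let $H^1$ be the space of real absolutely continuous functions $\varphi$ with $\varphi,\varphi'\in L_2$. By Plancherel's theorem an even $\varphi\in H^1$ is the Fourier transform of a real even function $k$ with $\int(1+s^2)k^2(s)\,ds<\infty$. By the Cauchy--Schwarz inequality $k\in L_1$. Thus $\varphi(\lambda)=\int e^{-\ii\lambda s}k(s)\,ds$ is bounded. For the operator $(K_Tx)(t)=\int_0^Tk(t-s)x(s)\,ds$, Parseval's identity and Young's inequality give
\begin{equation}\label{e:form}
 T\int I_T^x\varphi\,d\lambda=\langle x,K_Tx\rangle_T,\qquad \|K_Tx\|_T\le\|k\|_1\|x\|_T .
\end{equation}

\begin{lemma}\label{l:clt}
If \cond{A}{1} holds and $\varphi\in H^1$ is even, then
\[
 T^{1/2}\int(I_T^\varepsilon-f)\varphi\,d\lambda\ \Rightarrow\ N\Bigl(0,\ 4\pi\int\varphi^2f^2\,d\lambda+\gamma_2\Bigl(\int\varphi f\,d\lambda\Bigr)^2\Bigr).
\]
\end{lemma}

\begin{proof}
The convolution $c=k*\hat a$ belongs to $L_1\cap L_2$, is bounded by $\|k\|_2\|\hat a\|_2$, and has Fourier transform $\varphi a$. In particular, $d_2\langle\hat a,c\rangle=\int\varphi f\,d\lambda$. The bounded linear map $b\mapsto L[b]$ commutes with Bochner integrals, so $\varepsilon_c(t)=\int k(s)\varepsilon(t-s)\,ds$ a.s.\ for each $t$. Comparing this with $K_T\varepsilon$ in \eqref{e:form}, we get
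\begin{gather*}
 T\int(I_T^\varepsilon-f)\varphi\,d\lambda=\int_0^T\xi_{\hat a,c}(t)\,dt-R_T,\\
 R_T=\int k(s)\int_0^T\varepsilon(t)\varepsilon(t-s)\,\ind\{t-s\notin[0,T]\}\,dt\,ds .
\end{gather*}
The inner integral extends over a set of measure $\min(|s|,T)$, and $\E|\varepsilon(t)\varepsilon(t-s)|\le B(0)$. Since $\int\min(1,T^2/s^2)\,ds=4T$, for every $A>0$
\[
 \frac{\E|R_T|}{B(0)}\le\int\min(|s|,T)|k(s)|\,ds\le A\|k\|_1+2T^{1/2}\Bigl(\int_{|s|>A}s^2k^2(s)\,ds\Bigr)^{1/2}.
\]
Taking $A=T^{1/4}$ shows that $T^{-1/2}R_T\toP0$.

Now apply Lemma~\ref{l:prod} with $b=\hat a$. The Fourier transforms of $d_2\,b\star b$ and $d_2\,c\star c$ are $2\pi f$ and $2\pi\varphi^2f$, while those of $d_2\,b\star c$ and $d_2\,c\star b$ both equal $2\pi\varphi f$. By Parseval's identity each of the first two terms of \eqref{e:Gamma} has integral $2\pi\int\varphi^2f^2d\lambda$. The third has integral $d_4\langle\hat a,c\rangle^2=\gamma_2(\int\varphi f\,d\lambda)^2$.
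\end{proof}

\begin{lemma}\label{l:lln}
Assume \cond{A}{1} and \cond{C}{1}. Let $D\subset\R^m$ be compact, and let $h(\lambda,\theta)$ be bounded on $\R\times D$, even and measurable in $\lambda$, and continuous in $\theta$ for almost all $\lambda$. Then
\[
 \sup_{\theta\in D}\Bigl|\int\bigl(I_T(\lambda)-f(\lambda)\bigr)h(\lambda,\theta)\,d\lambda\Bigr|\toP0 .
\]
\end{lemma}

\begin{proof}
Since $\E\|\varepsilon\|_T^2=TB(0)$, Plancherel's theorem and \cond{C}{1} give
\[
 \|I_T-I_T^\varepsilon\|_1\le T^{-1}\bigl(2\|\varepsilon\|_T\|r_T\|_T+\|r_T\|_T^2\bigr)\toP0 .
\]
So $I_T$ may be replaced by $I_T^\varepsilon$. For every $\lambda$,
\[
 \E I_T^\varepsilon(\lambda)=\frac1{2\pi}\int\Bigl(1-\frac{|t|}T\Bigr)_+B(t)e^{-\ii\lambda t}\,dt\to f(\lambda).
\]
The nonnegative functions $\E I_T^\varepsilon$ and $f$ have the same integral $B(0)$, so $\E I_T^\varepsilon\to f$ in $L_1$ by Scheff\'e's lemma.

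Fix $\eta>0$ and put $\omega_\delta(\lambda)=\sup_{\|\theta-\theta'\|\le\delta}|h(\lambda,\theta)-h(\lambda,\theta')|$. By dominated convergence $\int f\omega_\delta\,d\lambda<\eta$ for some $\delta>0$. Choose a $\delta$-net $\theta_1,\dots,\theta_N$ in $D$. Since $C_c^\infty(\R)$ is dense in $L_1(f\,d\lambda)$, there are even $\varphi_j\in C_c^\infty(\R)$ for which the bounded function
\[
 \chi=\omega_\delta+\sum_{j=1}^N|h(\cdot,\theta_j)-\varphi_j|
\]
still satisfies $\int f\chi\,d\lambda<\eta$. Then
\[
 \sup_{\theta\in D}\Bigl|\int(I_T^\varepsilon-f)h(\cdot,\theta)\,d\lambda\Bigr|
 \le\max_j\Bigl|\int(I_T^\varepsilon-f)\varphi_j\,d\lambda\Bigr|+\int(I_T^\varepsilon+f)\chi\,d\lambda .
\]
The maximum tends to zero in probability by Lemma~\ref{l:clt}. The mean of the last term tends to $2\int f\chi\,d\lambda<2\eta$. As $\eta$ is arbitrary, Markov's inequality completes the proof.
\end{proof}

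\begin{proof}[Proof of Theorem~\ref{t:cons}]
The function $U(\theta)=\int(\ell(\lambda,\theta)+f(\lambda)\psi(\lambda,\theta))\,d\lambda$ is continuous on the compact set $\Theta^c$ by \cond{C}{3}. With $y=f(\cdot,\theta_0)/f(\cdot,\theta)$, condition \cond{C}{2} gives
\[
 U(\theta)-U(\theta_0)=\int(y-1-\log y)\,w\,d\lambda>0,\quad\theta\ne\theta_0 .
\]
This difference is therefore bounded away from zero outside any neighbourhood of $\theta_0$. But $U(\widehat\theta_T)-U(\theta_0)\le2\sup_{\Theta^c}|U_T-U|\toP0$, by Lemma~\ref{l:lln} with $h=\psi$.
\end{proof}

\section{Asymptotic normality of the Whittle estimator}

Let $d_T$ be nonrandom diagonal $q\times q$ matrices whose diagonal entries tend to infinity. Put
\[
 u_T=d_T(\widehat\alpha_T-\alpha_0),\qquad \rho_{T,u}=g(\cdot,\alpha_0)-g(\cdot,\alpha_0+d_T^{-1}u),
\]
so that $r_T=\rho_{T,u_T}$ and $\rho_{T,0}=0$. Below, $\nabla$ and $\nabla^2$ are the gradient and the Hessian in $\theta$.

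\smallskip
\cond{N}{1}. $u_T$ is bounded in probability as $T\to\infty$.

\cond{N}{2}. For each $R>0$ there is $M=M(R)$ such that, for all large $T$,
\[
 \|\rho_{T,u}-\rho_{T,v}\|_T\le M\|u-v\|,\qquad \|u\|,\|v\|\le R .
\]

\cond{N}{3}. On a closed ball $D\subset\Theta$ centred at $\theta_0$, the function $f(\lambda,\theta)$ is twice differentiable in $\theta$, and $\nabla^2\ell$, $\nabla^2\psi$ are continuous in $\theta$. Moreover, $\sup_{\theta\in D}\|\nabla^2\ell(\cdot,\theta)\|\in L_1$, and $\nabla^2\psi$ is bounded on $\R\times D$.

\cond{N}{4}. The components of $\Phi=-\nabla\psi(\cdot,\theta_0)=w\nabla f(\cdot,\theta_0)/f^2$ belong to $H^1$.
\smallskip

With the column vector $G(\lambda)=\nabla\log f(\lambda,\theta_0)$, define
\[
 W_1=\int GG^\top w\,d\lambda,\qquad W_2=4\pi\int GG^\top w^2\,d\lambda,\qquad V=\gamma_2\int Gw\,d\lambda\int G^\top w\,d\lambda .
\]
These integrals are finite, because direct differentiation gives
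\begin{equation}\label{e:der}
 \nabla\ell(\cdot,\theta_0)=Gw=f\Phi,\qquad \nabla^2\ell(\cdot,\theta_0)+f\,\nabla^2\psi(\cdot,\theta_0)=GG^\top w .
\end{equation}

\cond{N}{5}. The matrix $W_1$ is nonsingular.

\begin{theorem}\label{t:an}
If \cond{A}{1}, \cond{A}{2}, \cond{C}{2}, \cond{C}{3} and \cond{N}{1}--\cond{N}{5} hold, then
\[
 T^{1/2}(\widehat\theta_T-\theta_0)\ \Rightarrow\ N\bigl(0,\ W_1^{-1}(W_2+V)W_1^{-1}\bigr).
\]
\end{theorem}

One more lemma is required. It takes the place of Lemma~7 and Appendix~C of~\cite{ILO}.

\begin{lemma}\label{l:res}
If \cond{A}{1}, \cond{N}{1}, \cond{N}{2} hold and $\varphi\in H^1$ is even, then
\[
 \Delta_T=T^{1/2}\int(I_T-I_T^\varepsilon)\varphi\,d\lambda\toP0 .
\]
\end{lemma}

\begin{proof}
Fix $R,\delta>0$ and a $\delta$-net $v_1,\dots,v_N$ in the ball $\|u\|\le R$. The operator $K_T$ is symmetric. So by \eqref{e:form} and \cond{N}{2}, for large $T$ we have on the event $\{\|u_T\|\le R\}$
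\begin{align*}
 T^{1/2}|\Delta_T|&=\bigl|2\langle\varepsilon,K_Tr_T\rangle_T+\langle r_T,K_Tr_T\rangle_T\bigr|\\
 &\le2\sum_{j=1}^N\bigl|\langle\varepsilon,K_T\rho_{T,v_j}\rangle_T\bigr|+2M\delta\|k\|_1\|\varepsilon\|_T+M^2R^2\|k\|_1 .
\end{align*}
For nonrandom $x$,
\[
 \E\langle\varepsilon,x\rangle_T^2=\int_0^T\!\!\int_0^TB(t-s)x(t)x(s)\,dt\,ds\le\|B\|_1\|x\|_T^2 .
\]
As $\|K_T\rho_{T,v_j}\|_T\le MR\|k\|_1$, the mean of the sum over $j$ stays bounded. Therefore
\[
 \limsup_T\E\bigl(|\Delta_T|\,\ind\{\|u_T\|\le R\}\bigr)\le2M\delta\|k\|_1B(0)^{1/2}.
\]
Since $\delta$ is arbitrary, the left side is zero for every $R$. Together with \cond{N}{1} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:an}]
By \cond{N}{1} and \cond{N}{2}, $\|r_T\|_T$ is bounded in probability. So \cond{C}{1} holds, and $\widehat\theta_T\toP\theta_0$ by Theorem~\ref{t:cons}.

At $\theta_0$ the gradient $\nabla\ell=f\Phi$ is integrable and $\nabla\psi=-\Phi$ is bounded. By \cond{N}{3} and the mean value theorem, $\sup_{\theta\in D}\|\nabla\ell\|$ is integrable and $\sup_{\theta\in D}\|\nabla\psi\|$ is bounded. Since $I_T\in L_1$, the function $U_T$ is twice continuously differentiable inside $D$, and it can be differentiated under the integral sign.

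By \eqref{e:der}, and by Lemmas~\ref{l:clt} and~\ref{l:res} applied to $\varphi=z^\top\Phi$ for each $z\in\R^m$,
\begin{equation}\label{e:score}
 -T^{1/2}\nabla U_T(\theta_0)=T^{1/2}\int(I_T-f)\Phi\,d\lambda\ \Rightarrow\ N(0,W_2+V).
\end{equation}
By Lemma~\ref{l:lln} applied to the entries of $\nabla^2\psi$, the Hessian $\nabla^2U_T(\theta)$ converges in probability, uniformly inside $D$, to
\[
 H(\theta)=\int\bigl(\nabla^2\ell(\lambda,\theta)+f(\lambda)\nabla^2\psi(\lambda,\theta)\bigr)\,d\lambda .
\]
This function is continuous, and $H(\theta_0)=W_1$ by \eqref{e:der}.

With probability tending to one, $\widehat\theta_T$ is an interior point of $D$. Then $\nabla U_T(\widehat\theta_T)=0$, so that
\[
 -\nabla U_T(\theta_0)=H_T(\widehat\theta_T-\theta_0),\qquad
 H_T=\int_0^1\nabla^2U_T\bigl(\theta_0+s(\widehat\theta_T-\theta_0)\bigr)\,ds\toP W_1 .
\]
The theorem follows from \eqref{e:score}, \cond{N}{5} and Slutsky's lemma.
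\end{proof}

\section{Example. The damped pendulum}

The noise in \cite[Section~5]{ILO} has $\hat a(t)=\theta_3^{-1}e^{-\theta_1t}\sin(\theta_3t)\,\ind\{t\ge0\}$ and $d_2=\theta_2$, where $\Theta^c$ is a compact box in $(0,\infty)^3$. Thus
\[
 \frac1{f(\lambda,\theta)}=\frac{2\pi}{\theta_2}\Bigl(\lambda^4+2(\theta_1^2-\theta_3^2)\lambda^2+(\theta_1^2+\theta_3^2)^2\Bigr).
\]
Take $w(\lambda)=(1+\lambda^2)^{-\nu}$. Uniformly in $\theta\in\Theta^c$, the polynomial above lies between two positive multiples of $(1+\lambda^2)^2$. Its first and second derivatives in $\theta$ are polynomials of degree at most four with bounded coefficients. Hence \cond{C}{3} and \cond{N}{3} hold for $\nu\ge2$, and \cond{N}{4} holds for $\nu>9/4$.

The parameter $\theta$ is a smooth function of the three coefficients of the polynomial. This gives \cond{C}{2}. It also shows that the components of $G$ are linearly independent, which gives \cond{N}{5}. So for any regression satisfying \cond{N}{1} and \cond{N}{2}, Theorem~\ref{t:an} applies when $\nu>9/4$. The range obtained in~\cite{ILO} is $\nu>5/2$.

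\begin{appendices}

\section{Comparison of the conditions}\label{a:cond}

We check that Theorems~\ref{t:cons} and~\ref{t:an} contain Theorems~1 and~2 of~\cite{ILO}. The conditions of that paper are marked by an asterisk. There $g$ is continuously differentiable in $\alpha$, and the entries of $d_T$ are $d_{iT}=\|\partial g(\cdot,\alpha_0)/\partial\alpha_i\|_T$, with $\liminf T^{-1/2}d_{iT}>0$.

\begin{enumerate}
\item \old{A}{1} and \old{A}{2} describe a process with finite cumulants of all orders, and they include \cond{A}{1} and \cond{A}{2}.

\item \old{C}{1} states that $T^{-1/2}u_T\toP0$, and \old{C}{2} gives $\|r_T\|_T^2\le c_0\|u_T\|^2$. Together they imply \cond{C}{1}. Condition \old{C}{4} is \cond{C}{3}. Condition \cond{C}{2} is \old{C}{3} in the form in which it is used in~\cite{ILO}; see Appendix~\ref{a:id}.

\item \old{N}{1} states that $u_T$ is asymptotically normal, which implies \cond{N}{1}.

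\item \old{N}{3}(i) states that $|\partial\rho_{T,u}(t)/\partial u_i|\le c^i(R)T^{-1/2}$ for $t\in[0,T]$, $\|u\|\le R$ and large $T$. The mean value theorem gives \cond{N}{2}.

\item In this item $f=f(\lambda,\theta)$, and subscripts denote derivatives in $\theta$. By \old{N}{4}(iii), the functions $wf_if_j/f^2$ and $wf_{ij}/f$ are continuous in $\theta$, and $wf_i^2/f^2$ and $wf_{ij}/f$ have integrable majorants. By \old{N}{5}(i), $wf_i^2/f^3$ and $wf_{ij}/f^2$ are bounded. Condition \cond{N}{3} follows, since $2|f_if_j|\le f_i^2+f_j^2$ and
\[
 \ell_{ij}=w\Bigl(\frac{f_{ij}}f-\frac{f_if_j}{f^2}\Bigr),\qquad
 \psi_{ij}=w\Bigl(\frac{2f_if_j}{f^3}-\frac{f_{ij}}{f^2}\Bigr).
\]

\item By parts 1), 2) and 4) of \old{N}{4}(i), each component $\varphi$ of $\Phi$ belongs to $L_1\cap L_\infty$, has bounded variation, and has a uniformly continuous derivative. Bounded variation gives $\varphi'\in L_1$, and an integrable uniformly continuous function is bounded. Thus $\varphi,\varphi'\in L_1\cap L_\infty\subset L_2$, which proves \cond{N}{4}.

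\item \old{N}{6} includes positive definiteness of $W_1$, hence \cond{N}{5}.
\end{enumerate}

No use has been made of causality, of moments of order above four, or of higher-order spectral densities. Conditions \old{C}{5}, \old{N}{2}, \old{N}{3}(ii),(iii), \old{N}{4}(i)3), \old{N}{4}(ii) and \old{N}{5}(ii),(iii) are not needed either.

\section{The identifiability condition}\label{a:id}

As printed, \old{C}{3} asks that densities with different parameters differ on a set of positive Lebesgue measure. It enters the proof in~\cite{ILO} through the claim that $U(\theta)=U(\theta_0)$ only for $\theta=\theta_0$, and this claim is equivalent to \cond{C}{2}. If $w>0$ almost everywhere, \old{C}{3} implies \cond{C}{2}. If $w$ may vanish on an interval, the printed condition is not sufficient, as the following example shows.

Let $L$ be a standard Brownian motion, $g(t,\alpha)=e^\alpha$, $\mathcal A=(-1,1)$, $\Theta=(-4\pi,4\pi)$ and $\theta_0=0$. Take nonzero real even functions $h_1,h_2,h_3\in C_c^\infty(\R)$ with disjoint supports, and put
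\[
 w=h_1^2+h_2^2,\qquad f(\lambda,\theta)=\frac{e^{h(\lambda,\theta)}}{2\pi(1+\lambda^2)},\qquad h=(\cos\theta-1)h_1+(\sin\theta)h_2+\theta h_3 .
\]
Each of these densities comes from a causal kernel in $L_1\cap L_2$. Indeed, $h=2\operatorname{Re}h_+$, where $h_+$ is the Fourier transform of a real integrable function on $[0,\infty)$, and one can take $a=e^{h_+}/(1+\ii\lambda)$. The true noise is the Ornstein--Uhlenbeck process.

With probability tending to one, $\widehat\alpha_T$ is the logarithm of the sample mean, and the conditions of~\cite{ILO} on the regression hold. The term $\theta h_3$ ensures \old{C}{3}. Since $w$ and $h$ are smooth and compactly supported in $\lambda$, conditions \old{C}{4}, \old{C}{5}, \old{N}{4} and \old{N}{5} hold, with their auxiliary function $v(\lambda)=(1+\lambda^2)^{-1}$. At any parameter value, $W_1=\sin^2\theta\int h_1^4\,d\lambda+\cos^2\theta\int h_2^4\,d\lambda>0$ and likewise $W_2>0$, so \old{N}{6} holds too.

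However, $wh_3=0$, so $U_T$ is $2\pi$-periodic. Its smallest minimizer in $[\pi,3\pi]$ is therefore a minimum contrast estimator, and it does not converge to $\theta_0=0$.

\end{appendices}

\end{document}
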